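\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\V[1]{\mathbf{#1}}
\newcommand\B[1]{\boldsymbol{#1}}
\newcommand\up[1]{\mathrm{#1}}
\newcommand\set[1]{\mathcal{#1}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\I{\mathbb{I}}
\newcommand\err{\mathrm{err}}
\newcommand\eps{\varepsilon}

\title{Minimax Classification with 0-1 Loss\\ and Optimal Label Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax risk classifiers (MRCs) learn from the expectations of an $m$-dimensional feature mapping, and their risk is measured against the smallest minimax risk $R_\Phi$ that those expectations allow. The published guarantees reach risk $R_\Phi+\eps$ with a number of labels proportional to $1/\eps^2$ and to a squared parameter norm that can be arbitrarily large. This paper shows that far fewer labels suffice if the learner chooses which training labels to read. For every feature mapping, number of classes, and distribution with $R_\Phi\le\bar R$, our method reaches risk $R_\Phi+\eps$ at any fixed confidence using $O(m\log(1/\eps)+m\bar R^2/\eps^2)$ labels in expectation. We also prove a matching lower bound. No norm, margin, or disagreement coefficient enters the result. For $\bar R=O(\eps)$, the dependence on $\eps$ is exponentially better than that of any method that reads all its training labels.
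\end{abstract}

\section{Introduction}

A classification method is judged by the probability of error it attains and by the number of labeled samples it needs to attain it. The minimax risk classifiers (MRCs) of Mazuelas, Zanoni, and P\'erez \cite{MZP} minimize the largest probability of error among the distributions that fit estimated expectations of a feature mapping $\Phi$ with $m$ components. Exact expectations would give the smallest minimax risk $R_\Phi$. Theorem~3 in \cite{MZP} shows that the risk of an MRC learned from $n$ labeled samples exceeds $R_\Phi$ by $O(1/\sqrt n)$, with a constant proportional to the size of the solutions of the learning problem. Later work has extended these bounds to general instance spaces \cite{MRG} and has made the optimization more scalable \cite{BMP23,BMP25}.

The room for improvement is limited as long as every training label is used. For distributions with $R_\Phi\le\bar R$, classical lower bounds imply that excess risk $\eps$ can require order $m(\bar R+\eps)/\eps^2$ samples \cite[Ch.~14]{DGL}. Active learning methods try to reduce the number of labels by requesting only some of them \cite{CAL,DHM,BDL,ZC}. Their savings depend on the distribution or on the star number of the family of rules \cite{HY,Han}. For linear rules, which are the rules that MRCs produce, order $1/\eps$ labels can be necessary even for separable data in the plane \cite{Das}.

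This paper shows that this obstacle disappears when the target is the smallest minimax risk, and determines the number of labels needed to reach that target. We obtain the following results.
\begin{itemize}\itemsep0em
\item A technique that learns rules with an abstention option from few labels, for an arbitrary feature mapping (Theorem~\ref{th1} in Section~\ref{sec-2}).
\item A method that attains risk $R_\Phi+\eps$ with $O(m\log(1/\eps)+m\bar R^2/\eps^2)$ labels and $O(m(\bar R+\eps)/\eps^2)$ instances (Theorem~\ref{th2} in Section~\ref{sec-3}, and Algorithm~\ref{alg} in Section~\ref{sec-4}).
\item A lower bound showing that both terms in the number of labels are necessary (Theorem~\ref{th3} in Section~\ref{sec-3}).
\end{itemize}
The closest earlier results and techniques are discussed after each theorem, and the proofs are in the appendices.

\emph{Notation:} sets are written in calligraphic letters, vectors in bold, and distributions and rules in upright font; $\I\{\cdot\}$ is the indicator function; $a_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$; and $c$ is a positive universal constant whose value may change between occurrences.

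\section{Minimax-risk classification with few labels}\label{sec-2}

We begin with the learning problem and the results of \cite{MZP}, and then describe the basic step of our method.

\subsection{Problem formulation and learning approaches}

As in \cite{MZP}, the sets of instances $\set X$ and labels $\set Y$ are finite. None of our bounds depends on their sizes. We write $\set Z=\set X\times\set Y$ and denote the underlying distribution by $\up p^*$. A rule $\up h$ assigns label $y$ to instance $x$ with probability $\up h(y|x)$, and its risk is $R(\up h)=\E_{\up p^*}\{1-\up h(y|x)\}$. For a feature mapping $\Phi:\set Z\to\mathbb R^m$, the smallest minimax risk is
$$R_\Phi=\min_{\up h}\ \max_{\up p:\ \E_{\up p}\{\Phi\}=\E_{\up p^*}\{\Phi\}}\E_{\up p}\{1-\up h(y|x)\}$$
which is denoted $R^{\B\tau_\infty}$ in \cite{MZP}.

Let $\set V$ be the linear space of functions $f=-\Phi^{\text T}\B\mu-\nu$ with $\B\mu\in\mathbb R^m$ and $\nu\in\mathbb R$, let $D\le m+1$ be its dimension, and define
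$$\set K=\{f\in\set V:\ f\ge0\},\qquad
\set F=\Big\{f\in\set V:\ \sum_{y\in\set Y}(1-f(x,y))_+\le1\ \ \forall x\in\set X\Big\}\subseteq\set K.$$
For each $f\in\set F$ we fix a rule $\up h_f$ with $\up h_f(y|x)\ge1-f(x,y)$, so that its loss is at most $1\wedge f$. Theorem~1 in \cite{MZP}, in the case of point estimates, states the following. For any distribution $\up q$, the minimax risk against the distributions that have the same feature expectations as $\up q$ is the value of the linear program
\begin{align}\label{lp}\min_{f\in\set F}\ \E_{\up q}\{f\}\end{align}
and $\up h_f$ is a minimax rule for every solution $f$. The polyhedron $\set F$ contains no line, so we can fix a vertex $f^*$ of $\set F$ with $\E_{\up p^*}\{f^*\}=R_\Phi$.

Let $\up h^{\B\tau_n}$ be the MRC obtained from \eqref{lp} with the empirical distribution of $n$ labeled samples. Theorem~3 in \cite{MZP} gives, with probability at least $1-\delta$,
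\begin{align}\label{old}R(\up h^{\B\tau_n})\le R_\Phi+N_\Phi\|\V d\|_2\sqrt{\frac{\log(2m/\delta)}{2n}}\end{align}
where $\V d$ collects the ranges of the features and $N_\Phi$ is the diameter of the set of parameters $\B\mu$ that learning can produce. That theorem gives a bound of the same type for interval estimates.

We use the same training data: independent samples $(x_1,y_1),(x_2,y_2),\ldots$ from $\up p^*$. The learner sees each instance it draws, and sees its label only on request. Instances and requested labels are counted separately. Any such learner can also be run on fully labeled data.

\subsection{Learning partial rules}\label{sec-stage}

A \emph{partial rule} is a function $\up g:\set X\to\set Y\cup\{\bot\}$, where $\bot$ stands for abstention. For $(x,y)\sim\up p^*$, let
\begin{align*}
A(\up g)&=\Prob\{\up g(x)=\bot\}, & C(\up g)&=\E\big\{f^*(x,\up g(x))\,\I\{\up g(x)=y\}\big\},\\
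\err(\up g)&=\Prob\{\up g(x)\notin\{y,\bot\}\}, & W(\up g)&=\E\big\{f^*(x,\up g(x))\,\I\{\up g(x)\notin\{y,\bot\}\}\big\}.
\end{align*}
Thus $C$ and $W$ measure $f^*$ on the correct and on the wrong predictions of $\up g$. The constraints in $\set F$ give $f^*(x,y)+f^*(x,y')\ge1$ for $y\neq y'$. Applying this to the wrong predictions, we get
\begin{align}\label{key}\err(\up g)+\E\big\{f^*(x,y)\,\I\{\up g(x)=\bot\}\big\}\le R_\Phi+W(\up g)-C(\up g).\end{align}
Hence a partial rule with $W\le C$ is at least as good as the benchmark on the region where it predicts. Our aim is to find a rule that nearly has this property and rarely abstains.

The learner stores its data as a vector of signed weights $\B\theta\in\mathbb R^{\set Z}$. We write $\langle\B\theta,f\rangle=\sum_z\theta(z)f(z)$, and denote by $\V e_z$ the unit weight at $z$. The weights are \emph{admissible} if $\langle\B\theta,f\rangle>0$ for all nonzero $f\in\set K$. For admissible weights, let
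\begin{align}\label{center}\Lambda(\B\theta)=\log\int_{\set K}e^{-\langle\B\theta,f\rangle}\,\mathrm df,\qquad
u_{\B\theta}(z)=\int_{\set K}f(z)\,e^{-\langle\B\theta,f\rangle-\Lambda(\B\theta)}\,\mathrm df\end{align}
where $\mathrm df$ is Lebesgue measure on $\set V$. The number $u_{\B\theta}(x,y)>0$ measures the doubt about label $y$ at instance $x$. We set $\kappa=1/32$ and fix any $\zeta>0$ such that $\zeta\sum_zf(z)\le1$ for all vertices $f$ of $\set F$. The value of $\zeta$ does not affect the bounds.

A \emph{stage} takes a partial rule $\up g$ and an integer $T\geq1$, draws $2T$ new instances, and returns a partial rule $\up g'$. It is either an \emph{extension} or a \emph{pruning}. In both cases, each instance $x$ is completed to a pair $\tilde z$ as follows. If $\up g(x)\ne\bot$, then $\tilde z=(x,\up g(x))$ and no label is requested. If $\up g(x)=\bot$, an extension requests the label and takes $\tilde z=(x,y)$, while a pruning declares $\tilde z$ void. For a void pair, $\V e_{\tilde z}=\V 0$ and $f(\tilde z)=0$ for all $f\in\set V$.

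The first $T$ instances give the initial weights $\B\theta_1=\zeta\V 1+\kappa\sum\V e_{\tilde z}$, where the sum is over their completed pairs. Then, for $t=1,2,\ldots,T$:
\begin{enumerate}\itemsep0em
\item Take any $v_t\in\set K$ with $u_{\B\theta_t}\le v_t\le2u_{\B\theta_t}$. Define the candidate label $\hat y_t(x)$ as a minimizer of $v_t(x,\cdot)$ in an extension, and as $\up g(x)$ in a pruning. Let $\beta_t(x)=1\wedge v_t(x,\hat y_t(x))$, with $\beta_t(x)=0$ if $\hat y_t(x)=\bot$.
\item Draw a new instance $x_t$ and complete it to $\tilde z_t$. With probability $\beta_t(x_t)$, \emph{audit} the candidate by requesting the label $y_t$. Set $\omega_t=1$ if there is an audit and $y_t\ne\hat y_t(x_t)$, and $\omega_t=0$ otherwise.
\item With $\chi_t=\I\{v_1(\tilde z_t)\le1\}$ and $\hat z_t=(x_t,\hat y_t(x_t))$, update
\begin{align}\label{update}\B\theta_{t+1}=\B\theta_t+\kappa\chi_t\V e_{\tilde z_t}-s_t\V e_{\hat z_t},\qquad s_t=\omega_t\frac{1-\beta_t(x_t)}{4\beta_t(x_t)}\end{align}
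where the last term is absent if $\omega_t=0$.
\end{enumerate}
Finally, draw $t$ uniformly from $\{1,\ldots,T\}$ and $\xi$ uniformly from $(0,1)$. The output is $\up g'(x)=\hat y_t(x)$ if $\beta_t(x)\le\xi$, and $\up g'(x)=\bot$ otherwise. In particular, a pruning can only replace predictions of $\up g$ by abstentions.

\begin{theorem}\label{th1}
For every $\Phi$, $\up p^*$, $\up g$, and $T$, all the weights in a stage are admissible. An extension requests at most $2TA(\up g)+T\,\E A(\up g')$ labels in expectation and satisfies
\begin{align}\label{ext}
\E W(\up g')\le\frac{R_\Phi+W(\up g)}4+\frac4T,\qquad
\E A(\up g')\le64\big(R_\Phi+\E W(\up g')\big)+\frac{200D}T.\end{align}
A pruning requests $T(\E A(\up g')-A(\up g))$ labels in expectation and satisfies
\begin{align}\label{pru}
\E W(\up g')\le\frac{C(\up g)+W(\up g)}4+\frac4T,\qquad
\E A(\up g')-A(\up g)\le64\big(\err(\up g)-\E\,\err(\up g')\big)+\frac{200D}T.\end{align}
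\end{theorem}
\begin{proof}See Appendix~\ref{app-th1}.\end{proof}

The bounds on $W$ hold because \eqref{update} subtracts an importance-weighted estimate of the wrong predictions while keeping the weights admissible. Since $f^*\ge0$, its total value on the subtracted weights cannot exceed its total value on the added ones, however large $f^*$ is. The bounds on $A$ use $\Lambda$ as a potential.

Several ingredients come from earlier work. Samples completed with inferred labels are used in \cite{CAL,DHM}, importance-weighted requests in \cite{BDL}, and abstaining rules that direct the requests in \cite{ZC}. The function $\Lambda$ is the logarithm of the characteristic function of a cone \cite{Gul}, whose conjugate is the entropic barrier \cite{BE}. Barriers control importance-weighted updates in \cite{AHR} and preserve a conic inequality in \cite{BSS}. Our analysis of $\B\theta_1$ resembles the leave-one-out argument for leverage scores in \cite{CLM}. Charging discarded mass to discarded errors, as in \eqref{pru}, is the principle behind filters in robust statistics \cite{DKK}.

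\section{Performance guarantees}\label{sec-3}

We now give the main generalization bound, and then show that its number of labels is optimal.

\subsection{Finite-sample generalization bounds}

Our method applies extensions until the abstention probability is of order $R_\Phi+\eps$. It then applies prunings to make $W-C$ at most $\eps/2$, and learns an MRC on the abstention region. Algorithm~\ref{alg} in Section~\ref{sec-4} gives the details.

\begin{theorem}\label{th2}
Let $\Phi:\set X\times\set Y\to\mathbb R^m$ be any feature mapping, $\up p^*$ any distribution, $\eps,\delta\in(0,1/2)$, and $\bar R\in[R_\Phi,1]$. Set
\begin{align}\label{params}\rho=1+\frac{R_\Phi}\eps,\qquad L=\log\frac e\delta,\qquad J=\Big\lceil\log_2\frac{128(1+\bar R/\eps)}\delta\Big\rceil.\end{align}
With probability at least $1-\delta$, the rule $\up h$ returned by Algorithm~\ref{alg} satisfies
$$R(\up h)\le R_\Phi+\eps.$$
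The numbers of labels requested and of instances drawn satisfy
\begin{align}
\E\{\text{labels}\}&\le c\Big(m\log\frac1\eps+mJ\rho+(m+L)L\rho^2\Big)\label{labels}\\
\E\{\text{instances}\}&\le\frac c\eps\big(mJ^2+(m+L)L\rho\big).\label{instances}
\end{align}
In particular, for fixed $\delta$ these expectations are, respectively,
\begin{align}\label{main}O\Big(m\log\frac1\eps+m\frac{\bar R^2}{\eps^2}\Big)\qquad\text{and}\qquad O\Big(m\frac{\bar R+\eps}{\eps^2}\Big).\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app-th2}.\end{proof}

In terms of the expected number of labels $n$, and for fixed $\delta$, Theorem~\ref{th2} replaces \eqref{old} by
$$R(\up h)\le R_\Phi+O\Big(\bar R\sqrt{\frac mn}+e^{-cn/m}\Big).$$
No method that reads all its labels can guarantee this. If the features are the indicators of the elements of $\set Z$, then $R_\Phi$ is the Bayes risk, and the best possible excess risk with $n$ labeled samples is of order $\sqrt{\bar Rm/n}+m/n$ \cite[Ch.~14]{DGL}. For example, accuracy $\eps=\alpha\bar R$ with $\alpha\le1$ then costs order $m/(\alpha^2\bar R)$ labels, whereas \eqref{main} gives order $m/\alpha^2+m\log(1/\bar R)$. The same classical bound shows that the number of instances in \eqref{main} is optimal.

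The input $\bar R$ enters the algorithm only through $J$, and $\bar R=1$ is always valid. With no prior knowledge and fixed $\delta$, the expected number of labels is therefore $O(m\rho\log(1/\eps)+m\rho^2)$.

The closest general result is due to Hanneke \cite{Han}. For a binary family with VC dimension $V$, star number $\mathfrak s$, and best risk $R$, it uses $O(VR^2/\eps^2)+\widetilde O(V(\mathfrak s\wedge\eps^{-1}))$ labels at fixed confidence. We take from that work the idea of isolating a hard region whose probability is comparable to the best risk. Linear rules have unbounded star number \cite{HY}, so for them the second term is of order $m/\eps$. That term is unavoidable when competing with the best linear rule \cite{Das}. It is also unavoidable when competing with the minimax risk for a fixed instances' marginal, as in \cite{FT,FLAZ}, because that risk vanishes on separable data. The savings in Theorem~\ref{th2} come from the uncertainty sets of \cite{MZP}, whose minimax risk is the expectation of a nonnegative function in a linear space.

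Near-linear label bounds with relative error are also known for $\ell_1$ regression \cite{CD,PPP}. There the design matrix is known before any label is read, while here the label determines which vector $\Phi(x,y)$ enters the objective.

Theorem~\ref{th2} concerns the risk under $\up p^*$, as does \eqref{old}. It does not bound the worst-case risk of $\up h$ over an uncertainty set, and it does not output a numerical upper bound on the risk. Certifying a risk below $\eps$ takes order $1/\eps$ labels even if $|\set X|=1$. In addition, the norm-based bounds in \cite{MZP,MRG} can be smaller than ours when $m$ is very large and the optimal parameters are small.

\subsection{Tightness of the bounds}

\begin{theorem}\label{th3}
Let $m\ge3$, $\eps\in(0,1/200]$, and $\bar R\in(0,1]$. Suppose that a learner attains $R(\up h)\le R_\Phi+\eps$ with probability at least $9/10$ on every problem with two labels, $\Phi:\set X\times\set Y\to[0,1]^m$, and $R_\Phi\le\bar R$. Then, on one of these problems,
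$$\E\{\text{labels}\}\ge c\Big(m\log\frac1\eps+m\frac{\bar R^2}{\eps^2}\Big).$$
This holds even if the learner knows the instances' marginal and can draw any number of instances.
\end{theorem}
\begin{proof}See Appendix~\ref{app-th3}.\end{proof}

The second term is the known lower bound for noisy active learning \cite{Kaa,BDL}, whose short proof we include. The first term uses the usual bit-counting argument \cite{KMT}, together with the observation that two features suffice to make $R_\Phi$ arbitrarily small for every threshold on a finite line. Theorems~\ref{th2} and~\ref{th3} thus determine the label complexity up to a constant factor for each fixed $\delta\le1/10$.

\section{Implementation}\label{sec-4}

Algorithm~\ref{alg} gives the complete method. Its prunings produce partial rules $\up g_0,\up g_1,\ldots,\up g_J$ with nested abstention regions $\set A_0\subseteq\cdots\subseteq\set A_J$, and $\up g_j=\up g_0$ outside $\set A_j$. The last step selects one of these rules, and an MRC for its abstention region, using the functions
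\begin{align}\label{loss}\ell_{j,f}(x,y)=\begin{cases}f(x,y)&\text{if }x\in\set A_j\\ \I\{\up g_0(x)\ne y\}&\text{if }x\in\set A_J\setminus\set A_j\\0&\text{if }x\notin\set A_J.\end{cases}\end{align}
The number $c_0$ in the algorithm is a sufficiently large universal constant.

\begin{algorithm}[ht]
\caption{-- Learning MRCs with few labels}\label{alg}
\textbf{Input:} feature mapping $\Phi$, accuracy $\eps$, confidence $\delta$, and bound $\bar R$ (by default $1$)\\
\textbf{Output:} classification rule $\up h$
\begin{algorithmic}[1]
\For{two independent runs}
\State $\up g^{(0)}\gets\bot$ and $I\gets\lceil\log_2(1/\eps)\rceil$
\State for $i=1,\ldots,I$, let $\up g^{(i)}$ be an extension of $\up g^{(i-1)}$ with $T=2^iD$
\State $\up g_0\gets\up g^{(I)}$, and take $J$ as in \eqref{params}
\State for $j=1,\ldots,J$, let $\up g_j$ be a pruning of $\up g_{j-1}$ with $T=\lceil32DJ/\eps\rceil$
\State draw $\lceil8\log(8/\delta)/\eps\rceil$ instances, and set $\hat A\gets\eps+2\cdot(\text{fraction of them in }\set A_J)$
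\EndFor
\State keep the run with the smaller $\hat A$
\State $K\gets\lceil13\log(4/\delta)\rceil$ and $N\gets\lceil c_0\hat A(D+L)/\eps^2\rceil$
\State draw $K$ batches of $N$ instances, and request the labels of those in $\set A_J$
\State find a batch, an index $j\in\{0,\ldots,J\}$, and $f\in\set F$ that minimize the batch average of $\ell_{j,f}$
\State return the rule $\up h$ that follows $\up g_0$ outside $\set A_j$ and $\up h_f$ on $\set A_j$
\end{algorithmic}
\end{algorithm}

For each batch and index $j$, the minimization over $f$ is the MRC problem \eqref{lp} for the samples of the batch that fall in $\set A_j$. If there are none, we take $f=1$. The number of instances also has a deterministic bound of order $mJ^2/\eps+(m+L)L/\eps^2$, because $\hat A\le3$.

The stages only need $u_{\B\theta}$ up to a factor of two. This function is the mean of a log-concave density on a polyhedral cone of dimension $D$. Suppose that $\bar f$ estimates this mean with error at most $1/3$ in the norm given by the inverse covariance. Inequality \eqref{var} below then gives $|\bar f(z)-u_{\B\theta}(z)|\le u_{\B\theta}(z)/3$ for all $z$, so $v=3\bar f/2$ is a valid choice. Log-concave sampling provides such estimates with high probability \cite{LV}. Our theorems count labels and instances, and we do not analyze the cost or the failure probability of this numerical step.

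\section{Conclusion}

At fixed confidence, the number of labels needed to come within $\eps$ of a smallest minimax risk bounded by $\bar R$ is of order $m\log(1/\eps)+m\bar R^2/\eps^2$ in the worst case. The upper bound holds for all feature mappings, distributions, and numbers of classes, and uses no more instances, up to a constant factor, than fully supervised learning requires. It rests on two properties of the MRC linear program: feasible functions are nonnegative, and they cannot be small at two labels of the same instance. We have not determined the optimal dependence on $\delta$, nor whether the optimal number of labels is attainable without knowing $\bar R$.

\section*{Broader Impact}

This work is theoretical and may help reduce annotation costs. Its guarantees concern the overall probability of error, and do not imply similar accuracy across subpopulations.

\appendix
\section*{Appendices}

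\section{Auxiliary lemmas}

The first lemma collects the properties of \eqref{center} that are used for Theorem~\ref{th1}.

\begin{lemma}\label{lem-cone}
Let $\B\theta$ be admissible, $z\in\set Z$, and $u=u_{\B\theta}(z)$.
\begin{itemize}\itemsep0em
\item[(a)] $\langle\B\theta,u_{\B\theta}\rangle=D$.
\item[(b)] $\Lambda$ is convex, and $\Lambda(\B\theta')\ge\Lambda(\B\theta)-\langle\B\theta'-\B\theta,u_{\B\theta}\rangle$ for all admissible $\B\theta'$.
\item[(c)] For $s\ge0$, $u_{\B\theta+s\V e_z}(z)\ge u/(1+su)$.
\item[(d)] For $s>-1/u$, $\B\theta+s\V e_z$ is admissible and $\Lambda(\B\theta+s\V e_z)\le\Lambda(\B\theta)-\log(1+su)$.
\end{itemize}
\end{lemma}
\begin{proof}
The cone $\set K$ is closed and has the constant function $1$ in its interior. The admissible weights form an open convex set. On this set the integrands in \eqref{center} decay exponentially, so $\Lambda$ is smooth and its gradient is $-u_{\B\theta}$. For weights that are not admissible, the first integral in \eqref{center} is infinite. Indeed, take a nonzero $f_0\in\set K$ on which they are nonpositive. A ball in $\set K$ has infinitely many disjoint translates along $f_0$, and each contributes at least as much as the ball.

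A change of variables gives $\Lambda(r\B\theta)=\Lambda(\B\theta)-D\log r$ for $r>0$, and differentiating at $r=1$ gives (a). Convexity follows from H\"older's inequality, and it implies the rest of (b).

Let $f$ have density $e^{-\langle\B\theta,f\rangle-\Lambda(\B\theta)}$ on $\set K$. The map $f\mapsto f(z)$ is linear and nonzero, so $f(z)$ is a nonnegative random variable with a log-concave density (see, e.g., \cite{LV}). Every such variable $X$ satisfies $\E X^2\le2(\E X)^2$ \cite{KPB}. Hence, for all admissible weights,
\begin{align}\label{var}\operatorname{Var}f(z)\le u_{\B\theta}(z)^2.\end{align}

The values of $s$ for which $\B\theta+s\V e_z$ is admissible form an interval $(s_0,\infty)$ with $-\infty<s_0<0$. On this interval, let $a(s)=u_{\B\theta+s\V e_z}(z)$. The derivative of $\Lambda(\B\theta+s\V e_z)$ is $-a(s)$, and $-a'(s)$ is the corresponding variance of $f(z)$. By \eqref{var}, $0\le(1/a)'\le1$. Therefore $a(s)\ge u/(1+su)$ for $s\ge0$, which is (c), and $a(s)\le u/(1+su)$ for $\max\{s_0,-1/u\}<s\le0$.

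Integrating these bounds gives the inequality in (d) for all $s>\max\{s_0,-1/u\}$. By monotone convergence, $\Lambda(\B\theta+s\V e_z)\to\infty$ as $s\downarrow s_0$. That inequality therefore forces $s_0\le-1/u$, which completes the proof of (d).
\end{proof}

Theorem~\ref{th2} also uses two published results. The first is Feige's inequality \cite[Theorem~1]{Fei} for identically distributed variables.

\begin{lemma}\label{lem-feige}
The average of $N$ independent copies of a nonnegative random variable with mean $\mu<\infty$ is at most $(1+1/N)\mu$ with probability at least $1/13$.
\end{lemma}

The second is the maximal inequality for VC-subgraph classes \cite[Theorems~2.6.7 and~2.14.1]{VW}, with an indicator as envelope, combined with Bousquet's inequality \cite{Bou}.

\begin{lemma}\label{lem-vc}
Let $\set L$ be a class of functions $\set Z\to[0,1]$ that vanish outside a common set of probability at most $A$, and whose subgraphs have VC dimension at most $V\ge1$. Let $\up p_N$ be the empirical distribution of $N$ independent samples from $\up p^*$. For $t>0$, with probability at least $1-e^{-t}$,
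$$\sup_{\ell\in\set L}\big(\E_{\up p^*}\{\ell\}-\E_{\up p_N}\{\ell\}\big)\le c\Big(\sqrt{\frac{A(V+t)}N}+\frac tN\Big).$$
\end{lemma}

\section{Proof of Theorem~\ref{th1}}\label{app-th1}

The input $\up g$ is fixed, so the $2T$ completed pairs are independent and identically distributed. We write $u_t=u_{\B\theta_t}$.

\emph{Step 1: admissibility.} Suppose that $\B\theta_t$ is admissible, which holds for $t=1$. The vector $\B\theta_{t+1}$ is the average of
$$\B\theta_t+2\kappa\chi_t\V e_{\tilde z_t}\qquad\text{and}\qquad\B\theta_t-2s_t\V e_{\hat z_t}.$$
If $s_t>0$, then $\beta_t(x_t)<1$, so that $\beta_t(x_t)=v_t(\hat z_t)\ge u_t(\hat z_t)$. It follows that
$$2s_tu_t(\hat z_t)\le\tfrac12\omega_t(1-\beta_t(x_t))\le\tfrac12.$$
By Lemma~\ref{lem-cone}(d), both vectors are admissible, and hence so is $\B\theta_{t+1}$. For $a\in[0,1/2]$ we have $\log(1+a)\ge a/2$ and $-\log(1-a)\le2a$. The convexity of $\Lambda$ and Lemma~\ref{lem-cone}(d) then give
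\begin{align}\label{drift}\Lambda(\B\theta_{t+1})-\Lambda(\B\theta_t)\le-\frac\kappa2\chi_t\big(1\wedge u_t(\tilde z_t)\big)+\frac12\omega_t(1-\beta_t(x_t)).\end{align}

\emph{Step 2: wrong predictions.} Let $\tilde R=\E f^*(\tilde z)$ for a completed pair $\tilde z$. In a pruning, $\tilde R=C(\up g)+W(\up g)$. In an extension, $\tilde z=(x,y)$ unless $\up g$ predicts a wrong label, so $\tilde R\le R_\Phi+W(\up g)$. Since $\langle\B\theta_{T+1},f^*\rangle\ge0$ and $\zeta\sum_zf^*(z)\le1$,
\begin{align}\label{budget}\E\sum_{t=1}^Ts_tf^*(\hat z_t)\le1+2\kappa T\tilde R.\end{align}
Given the past and $(x_t,y_t)$, the expectation of $s_t$ is
$$\tfrac14(1-\beta_t(x_t))\,\I\{\hat y_t(x_t)\notin\{y_t,\bot\}\}.$$
The sample $(x_t,y_t)$ is independent of the functions $\hat y_t$ and $\beta_t$. Also, if round $t$ is selected for the output, $\up g'$ retains the candidate $\hat y_t(x)$ with probability $1-\beta_t(x)$. The left side of \eqref{budget} thus equals $\frac T4\E W(\up g')$. Hence $\E W(\up g')\le\tilde R/4+4/T$, which gives the first inequalities in \eqref{ext} and \eqref{pru}.

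\emph{Step 3: the initial weights.} Let $\tilde z$ be a completed pair independent of $\B\theta_1$, and set $a=\E\{1\wedge u_1(\tilde z)\}$. The weights $\B\theta'=\B\theta_1+\kappa\V e_{\tilde z}$ are a symmetric function of $T+1$ exchangeable pairs. By Lemma~\ref{lem-cone}(a), the values of $u_{\B\theta'}$ at these pairs sum to at most $D/\kappa$. Therefore $\E u_{\B\theta'}(\tilde z)\le D/(\kappa T)$. Lemma~\ref{lem-cone}(c) gives $1\wedge u_1(\tilde z)\le(1+\kappa)u_{\B\theta'}(\tilde z)$, and so
\begin{align}\label{loo}a\le33D/T.\end{align}

\emph{Step 4: audits and abstentions.} Define
$$B=\frac1T\sum_{t=1}^T\E\beta_t(x_t),\qquad M=\frac1T\sum_{t=1}^T\E\Big\{\beta_t(x_t)(1-\beta_t(x_t))\,\I\{\hat y_t(x_t)\notin\{y_t,\bot\}\}\Big\}.$$
If $\chi_t=1$, then $u_1(\tilde z_t)\le1$. Lemma~\ref{lem-cone}(b) and $s_t\ge0$ therefore give
$$\Lambda(\B\theta_{T+1})-\Lambda(\B\theta_1)\ge-\kappa\sum_{t=1}^T\chi_tu_1(\tilde z_t)\ge-\kappa\sum_{t=1}^T\big(1\wedge u_1(\tilde z_t)\big).$$
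Comparing this with the sum of \eqref{drift} over $t$, and taking expectations, we obtain
$$\frac1T\sum_{t=1}^T\E\big\{\chi_t\big(1\wedge u_t(\tilde z_t)\big)\big\}\le32M+2a.$$
In both types of stage, the choice of the candidate label ensures that
$$\beta_t(x_t)\le1\wedge v_t(\tilde z_t)\le2\chi_t\big(1\wedge u_t(\tilde z_t)\big)+1-\chi_t.$$
In addition, $\E\{1-\chi_t\}\le\Prob\{u_1(\tilde z_t)>1/2\}\le2a$. Together with \eqref{loo}, these bounds give
\begin{align}\label{B}B\le64M+6a\le64M+200D/T.\end{align}

In an extension, $B=\E A(\up g')$. Dropping the factor $\beta_t(x_t)$ from $M$ and using \eqref{key} gives $M\le\E\,\err(\up g')\le R_\Phi+\E W(\up g')$. In a pruning, $B=\E A(\up g')-A(\up g)$. Dropping the factor $1-\beta_t(x_t)$ from $M$ gives $M\le\err(\up g)-\E\,\err(\up g')$. Substituting in \eqref{B} proves the second inequalities in \eqref{ext} and \eqref{pru}.

Finally, the expected number of audits is $TB$. Completing the pairs requires $2TA(\up g)$ labels in expectation in an extension, and none in a pruning.\qed

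\section{Proof of Theorem~\ref{th2}}\label{app-th2}

Steps 1 to 3 concern a single run. We apply Theorem~\ref{th1} to each stage conditionally on the preceding stages.

\emph{Step 1: extensions.} We have $W(\up g^{(0)})=0$ and $A(\up g^{(0)})=1$. Induction using \eqref{ext} with $T=2^iD$ shows that, for $0\le i\le I$,
$$\E W(\up g^{(i)})\le R_\Phi+8\cdot2^{-i},\qquad\E A(\up g^{(i)})\le128R_\Phi+712\cdot2^{-i}.$$
Extension $i$ thus requests at most $cD(1+2^iR_\Phi)$ labels in expectation. Since $1/\eps\le2^I\le2/\eps$, the extensions together use at most $cD/\eps$ instances and $cD(\log(1/\eps)+\rho)$ expected labels. Using also \eqref{key},
\begin{align}\label{coarse}\E W(\up g_0)\le8\eps\rho,\qquad\E A(\up g_0)+\E\,\err(\up g_0)\le c\eps\rho.\end{align}

\emph{Step 2: cost of the prunings.} Now $T=\lceil32DJ/\eps\rceil$. The second inequality in \eqref{pru} telescopes, and gives
\begin{align}\label{mass}\E A(\up g_J)\le\E A(\up g_0)+64\,\E\,\err(\up g_0)+\frac{200DJ}T\le c\eps\rho.\end{align}
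The expected numbers of labels also telescope, to at most $T\,\E A(\up g_J)\le cDJ\rho$. The number of instances is $2TJ\le cDJ^2/\eps$.

By \eqref{mass}, $\E\hat A\le c\eps\rho$. The event $\hat A<A(\up g_J)$ requires $A(\up g_J)>\eps$ and an observed fraction below $A(\up g_J)/2$. By the multiplicative Chernoff bound, it has probability at most $\delta/8$.

\emph{Step 3: one of the partial rules is accurate.} Call an index $j$ \emph{good} if $W(\up g_j)\le C(\up g_j)+\eps/2$. If $j<J$ is not good, then \eqref{pru} and $T\ge32/\eps$ give
$$\E\{W(\up g_{j+1})\mid\up g_0,\ldots,\up g_j\}\le\frac{2W(\up g_j)-\eps/2}4+\frac4T\le\frac{W(\up g_j)}2.$$
Let $X_j=W(\up g_j)\,\I\{\text{none of }0,\ldots,j\text{ is good}\}$. Then $\E X_{j+1}\le\E X_j/2$. If no index is good, then $X_J>\eps/2$. By Markov's inequality, \eqref{coarse}, and $\bar R\ge R_\Phi$, this has probability at most $16\rho\,2^{-J}\le\delta/8$.

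\emph{Step 4: risk of the output.} With probability at least $1-\delta/2$, both runs have a good index and satisfy $\hat A\ge A(\up g_J)$. Condition on any such outcome of the two runs, and let $j^*$ be a good index of the run that is kept.

Let $\up h_{j,f}$ be the rule that follows $\up g_0$ outside $\set A_j$ and $\up h_f$ on $\set A_j$. By \eqref{loss}, for all $j$ and $f\in\set F$,
\begin{align}\label{risk}R(\up h_{j,f})\le\err(\up g_J)+\E_{\up p^*}\{1\wedge\ell_{j,f}\}.\end{align}
For $\ell^*=\ell_{j^*,f^*}$, inequality \eqref{key} gives
\begin{align}\label{comp}\err(\up g_J)+\E_{\up p^*}\{\ell^*\}=\err(\up g_{j^*})+\E_{\up p^*}\big\{f^*\,\I\{x\in\set A_{j^*}\}\big\}\le R_\Phi+\frac\eps2.\end{align}
In particular $\E_{\up p^*}\{\ell^*\}\le2$. Also, $N\ge8/\eps$ if $c_0\ge8$, because $\hat A\ge\eps$. By Lemma~\ref{lem-feige}, except with probability $(12/13)^K\le\delta/4$, the average of $\ell^*$ over some batch is at most $\E_{\up p^*}\{\ell^*\}+\eps/4$.

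The functions $1\wedge\ell_{j,f}$ take values in $[0,1]$ and vanish outside a set of probability at most $\hat A$. Whether a given point $(x,y,s)$ lies in the subgraph of $1\wedge\ell_{j,f}$ is determined by the bits $\I\{x\in\set A_j\}$ and $\I\{s<f(x,y)\}$. On $q\ge D$ points, the first bit has at most $q+1$ patterns because the regions are nested. The second has at most $(eq/D)^D$ patterns by Sauer's lemma, because the subgraphs of $\set V$ have VC dimension $D$. The subgraphs of the functions $1\wedge\ell_{j,f}$ therefore have VC dimension at most $cD$.

Apply Lemma~\ref{lem-vc} to each batch with $t=\log(4K/\delta)\le cL$. If $c_0$ is large enough, then except with probability $\delta/4$, the expectation of every $1\wedge\ell_{j,f}$ exceeds each of its batch averages by at most $\eps/4$.

Let $\hat\ell$ be the minimum batch average found by the algorithm. On the last two events, \eqref{risk} and \eqref{comp} give
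$$R(\up h)\le\err(\up g_J)+\hat\ell+\frac\eps4\le\err(\up g_J)+\E_{\up p^*}\{\ell^*\}+\frac\eps2\le R_\Phi+\eps.$$
The total probability of failure is at most $\delta$.

\emph{Step 5: cost of the batches.} Let $A_r$ and $\hat A_r$ be the values of $A(\up g_J)$ and $\hat A$ in run $r\in\{1,2\}$, and let $A$ and $\hat A$ be their values in the run that is kept. Since $\hat A=\hat A_1\wedge\hat A_2$, we have
$$A\hat A\le A_1\hat A_2+A_2\hat A_1.$$
The independence of the runs and Step~2 give $\E\{A\hat A\}\le c\eps^2\rho^2$. Since $N\le2c_0\hat A(D+L)/\eps^2$, the batches request
$$K\,\E\{NA\}\le cL(D+L)\rho^2$$
labels in expectation, and use $K\,\E N\le cL(D+L)\rho/\eps$ expected instances. Adding the costs of the two runs, including the at most $cL/\eps$ instances used for each $\hat A_r$, gives \eqref{labels} and \eqref{instances}.

For fixed $\delta$, both $\rho$ and $J^2$ are $O(1+\bar R/\eps)$, which gives \eqref{main}.\qed

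\section{Proof of Theorem~\ref{th3}}\label{app-th3}

It suffices to prove each term separately. In both constructions $\set Y=\{1,2\}$, the instances' marginal is fixed, and unused components of $\Phi$ are zero. We may assume that the expected number of labels is finite on every problem considered.

\emph{The term $m\log(1/\eps)$.} Let $k=\lfloor m/2\rfloor$, $G=\lfloor1/(40\eps)\rfloor\ge5$, and $\gamma=\eps\wedge\bar R$. Instances $x=(i,s)$ are uniform on $\{1,\ldots,k\}\times\{1,\ldots,G\}$. For each block $l\in\{1,\ldots,k\}$, we use the two features
$$\gamma^s\,\I\{i=l,\,y=1\}\qquad\text{and}\qquad\gamma^{G-s}\,\I\{i=l,\,y=2\}.$$
For $\V a\in\{0,\ldots,G\}^k$, let the label of $(i,s)$ be $1$ if $s>a_i$, and $2$ otherwise. The function given by
$$f((i,s),1)=\gamma^{s-a_i},\qquad f((i,s),2)=\gamma^{a_i+1-s}$$
belongs to $\set K$. It is at most $\gamma$ at the correct label and at least $1$ at the other label. Hence $f\in\set F$ and $R_\Phi\le\gamma\le\bar R$.

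Draw $\V a$ uniformly. When the learner succeeds, $R(\up h)\le2\eps$. There are then at most $4\eps kG\le k/10$ instances at which $\up h$ gives the correct label probability at most $1/2$. In a block with no such instance, $a_i$ is the number of instances at which $\up h$ prefers label $2$. Thus $\up h$ determines estimates of $a_1,\ldots,a_k$ whose average probability of error is at most $1/10+1/10$. By Fano's inequality applied to each coordinate, the mutual information between $\V a$ and $\up h$, in bits, is at least
$$k\big(\tfrac45\log_2(G+1)-1\big)\ge\tfrac25k\log_2(G+1)\ge\tfrac1{10}k\log_2\tfrac1\eps$$
where we used $G+1\ge\max\{6,1/(40\eps)\}$.

The sequence of instances and the learner's internal randomness are independent of $\V a$. Given them, $\up h$ is a function of the binary string of requested labels, and the possible strings form a prefix-free set. The entropy of this string is at most its expected length. The mutual information is therefore at most the expected number of labels averaged over $\V a$, which proves the first term.

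\emph{The term $m\bar R^2/\eps^2$.} If $\bar R<20\eps$, this term is at most a constant times the first. Otherwise, let $k=\lfloor(m-1)/2\rfloor$, $\gamma=10\eps/\bar R\le1/2$, and $\set X=\{0,1,\ldots,k\}$. Instance $0$ has probability $1-\bar R$ and label $1$. For $\B\sigma\in\{-1,1\}^k$, instance $i\ge1$ has probability $\bar R/k$, and its label is $1$ with probability $(1+\sigma_i\gamma)/2$. The features are the indicators of the $2k+1$ pairs other than $(0,1)$. Their expectations determine $\up p^*$, so $R_\Phi$ is the Bayes risk $\bar R(1-\gamma)/2\le\bar R$.

Let $Q\in[0,1]$ be the average over $i\ge1$ of the probability that $\up h$ assigns to the less likely label of instance $i$. Then $R(\up h)-R_\Phi\ge\bar R\gamma Q=10\eps Q$. The learner's guarantee implies that $\E Q\le1/5$ for every $\B\sigma$.

Let $n_i(\B\sigma)$ be the expected number of labels requested at instance $i$, and let $\bar n$ be the average over $\B\sigma$ of $\sum_{i\ge1}n_i(\B\sigma)$. By the chain rule, changing the sign of $\sigma_i$ changes the law of the learner's observations by a Kullback--Leibler divergence of
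$$n_i(\B\sigma)\,\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2n_i(\B\sigma).$$
Under these two laws, the probabilities of assigning the less likely label to instance $i$ sum to at least one minus their total variation distance. Averaging over $i$ and $\B\sigma$, and using the inequalities of Pinsker and Jensen, we get
$$\frac15\ge\frac12\Big(1-\sqrt{\frac{3\gamma^2\bar n}{2k}}\Big).$$
Hence $\bar n\ge6k/(25\gamma^2)\ge c\,m\bar R^2/\eps^2$.\qed

\end{document}
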